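# Milestone-driven Start-ups under a Deadline: Every Polyhedral Graph Is a Switching Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** Wang (2026) studies a start-up that steers a diffusion toward a milestone using $N$ costly activities, and proves that the optimal policy arranges them in a chain with at most $N-1$ thresholds. We determine how far this structure extends when the milestone has a deadline. **Methodology/results:** For a far or free lower boundary, we prove that the gradient of the value function maps the continuation region homeomorphically onto the open quadrant. This identifies exactly which graphs and which activity sequences describe optimal policies. Every 3-connected planar graph occurs. A policy can need $3N-6$ switching curves, or $2N-1$ intervals at a single time, and never more. For a near lower boundary the gradient is never one-to-one, and one activity can occupy disconnected regions. The two cases are separated by exactly the break-even threshold of the deadline-free model. **Managerial implications:** Under a deadline, activities must be screened on three measures rather than two. Replacing the deadline by a constant cost of delay can forfeit almost the whole reward, however that cost is chosen.

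## 1. Introduction

Milestones in venture financing usually come with a date. Wang (2026) solves a multi-activity model without one, and suggests accounting for time through a constant cost of delay. The optimal policy is then simple. Two measures describe each activity (or control), the controls worth using lie on a curve, and each is used on at most one interval of states.

We ask how much of this remains true under an actual deadline. A policy is now a partition of the plane of states and remaining times, and we want to know which partitions can be optimal.

**Main Results.** For a far or free lower boundary, the optimal partition is a homeomorphic copy of an explicit diagram of convex polygons (Theorem 1). We then construct examples that realize everything this description allows (Theorems 2 and 3).

| | No deadline (Wang 2026) | Deadline |
|---|---|---|
| Measures per control | 2 | 3 |
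| Graph of bordering controls | a path | any 3-connected planar graph with a triangular face deleted |
| Switching thresholds or curves | at most $N-1$ | at most $3N-6$ for $N\ge3$, attained |
| Intervals at one time | at most $N$ | at most $2N-1$, attained |

**Technical Contributions.** The value function solves a fully nonlinear parabolic equation with a free boundary and a singular corner, so trial solutions are not available. We compare it with its own translates in space and time. This shows that its gradient traces a convex arc at each time, and that these arcs sweep the quadrant exactly once.

**Managerial Contributions.** A convex hull computation in three dimensions tells the entrepreneur exactly which activities are needed. An activity that is both riskier and less cost-effective than another can be among them.

**Near Lower Boundary Variation.** Theorem 4 shows that the condition on the lower boundary cannot be weakened.

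**Organization of the Paper.** §2 reviews earlier work, and §§3–4 set up the model. §5 treats the far case and §6 the near case. §§7–8 discuss the results. The proofs are in the Electronic Companion.

## 2. Related Literature

Wang and Zenios (2022) introduced the venture model with two controls, and Wang (2026) solved it for any number. Efficient frontier curves also appear in Radner and Shepp (1996) and Harrison and Sunar (2015). None of these models has a deadline.

Reaching a goal by a given time is studied by Sudderth and Weerasinghe (1989), Kulldorff (1993) and Browne (1999), without running costs. The first of these shows, under regularity conditions, that a control maximizing both volatility and the drift-to-variance ratio is optimal. We are concerned with menus in which no control dominates.

The closest finite-horizon result is Miao (2026), who treats finitely many actions with a convex terminal cost, no running cost and no boundaries. Under a shape condition, Miao proves that the ratio of the first two state derivatives of the value function is strictly monotone. The actions again form a chain. In our problem the choice depends on two independent prices, and our examples show that no chain description is possible.

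Several ideas in our proofs come from elsewhere. Theorem 1 is a parabolic relative of the Radó–Kneser–Choquet theorem on harmonic maps onto convex domains (Duren 2004; Alessandrini and Nesi 2001). Lemma 2 is a Sturm-type bound on sign changes (cf. Angenent 1988), proved by a multi-point maximum principle in the manner of Korevaar (1983). Ratios of first derivatives were used in free boundary problems by Friedman and Jensen (1978) and Ekström (2004). The correspondence between polygonal diagrams and polyhedra (Aurenhammer 1987) and the length bound for noncrossing words (Davenport and Schinzel 1965) are classical.

## 3. Model Formulation

There are $N$ distinct controls. Control $i$ has drift $\nu_i>0$, volatility $s_i>0$ and cost rate $c_i>0$. The state follows
$$dX(u)=\nu_{A(u)}\,du+s_{A(u)}\,dW(u),\qquad X(0)=x\in[0,B].$$
The lower boundary is $0$, the milestone is $B$, and the reward is $R>0$. Let $t$ be the time remaining until the deadline.

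A policy consists of a filtered probability space with a Brownian motion $W$, a progressively measurable control $A$, and a stopping time $\tau\le t$ no later than the exit of $X$ from $(0,B)$. The value function is
$$V(x,t)=\sup\ \mathbb E\Big[R\,\mathbf 1\{X(\tau)=B\}-\int_0^\tau c_{A(u)}\,du\Big].$$

### 3.1. Discussion about Model Assumptions

The entrepreneur may abandon at any time, and must do so at $0$. Write $D_i=s_i^2/2$ and $CE_i=\nu_i/c_i$. We call the lower boundary
$$\textit{far}\ \text{ if } B\ge R\max_i CE_i,\qquad \textit{near}\ \text{ otherwise.}$$
This is the threshold $\mathcal B^c$ that separates the two regimes in Wang (2026).

The far case includes the free lower boundary problem. Take $B$ so large that $2RD_i/B^2+2R\nu_i/B\le c_i$ for all $i$. Then $R(X^+/B)^2-\int c$ is a supermartingale until the milestone is reached. Continuing from $0$ is therefore worthless, and removing the lower boundary changes nothing.

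## 4. Preliminaries

Following Wang (2026), let $a_i=\nu_i/D_i$ be the *effective-drift* and $h_i=c_i/D_i$ the *scaled cost*. The deadline calls for a third measure, the *scaled duration* $b_i=1/D_i$. Every positive triple $(a_i,b_i,h_i)$ comes from exactly one control.

**Definition 1.** Let $Q=(0,\infty)^2$. The *index* of control $i$ is
$$g_i(p,e)=h_i+b_ie-a_ip.$$
Its *cell* is the open convex set $P_i=\{z\in Q: g_i(z)<g_j(z)\text{ for all }j\ne i\}$. The control is *efficient* if $P_i\neq\emptyset$.

Equivalently, the efficient controls are the vertices of $\operatorname{conv}\{(-a_i,b_i,h_i)\}+\mathbb R_+^3$. Define
$$\ell(t)=\max\{x:V(x,t)=0\},\qquad \Omega=\{(x,t):t>0,\ \ell(t)<x<B\},$$
$$\Phi=(p,e)=(V_x,V_t).$$
Here $p$ is the price of progress and $e$ is the current cost of delay.

**Proposition 1.** *The function $V$ is $C^1$ on $[0,B]\times(0,\infty)$. In $\Omega$ it is a classical solution of*
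$$V_t=\max_i\,(D_iV_{xx}+\nu_iV_x-c_i),\quad\text{equivalently}\quad V_{xx}=\min_i g_i(\Phi).\tag{1}$$
*It is optimal to use a control of least index and to stop on leaving $\Omega$. Every optimal policy uses control $i$ at almost all times spent in the region $U_i=\{(x,t)\in\Omega:\Phi(x,t)\in P_i\}$.*

**Definition 2.** The *switching graph* has a vertex for each nonempty region. Two vertices are adjacent if the closures of their regions in $\Omega$ share more than one point. The *control sequence* at time $t$ lists the regions met as $x$ increases, with immediate repetitions merged. A nonempty word without immediate repetitions is *noncrossing* if it has no subsequence $i,j,i,j$ with $i\ne j$.

## 5. Far or Free Lower Boundary Case

Throughout this section the lower boundary is far.

### 5.1. High-Level: The Structure of the Optimal Policy

**Proposition 2.** *The region $U_i$ is nonempty exactly when $i$ is efficient, and it is then homeomorphic to an open disc. For $N\ge3$ there are at most $3N-6$ switching curves. At each time there are at most $2N-1$ intervals. Both bounds are attained for every $B$ and $R$.*

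**Example.** Let $B\ge3R$, and take four controls with $(a_i,b_i,h_i)$ equal to
$$(1,2,2),\qquad(3,3,1),\qquad(4,1,12),\qquad(2,2,3).$$
Control 4 is riskier and less cost-effective than control 2. It lies above the lower convex hull in the $(a,h)$-plane, so it is on none of the frontiers of Wang (2026). Yet its cell is the triangle
$$\{p>1,\ e>p+2,\ 2p+e<9\}.$$
Control 4 is therefore needed on an island in the $(x,t)$-plane, surrounded by the other three controls. Every pair of controls shares a switching curve.

### 5.2. Detailed Characterization of the Optimal Policy

Let $\Gamma_t$ be the curve $x\mapsto\Phi(x,t)$ for $\ell(t)\le x\le B$, and let $S_t$ be its convex hull.

**Theorem 1.** *The map $\Phi$ is a homeomorphism of $\Omega$ onto $Q$. Each $\Gamma_t$ is a simple arc with both ends on the axis $e=0$ and no three collinear points. Together with the segment between its ends, it forms the boundary of $S_t$. If $t'<t$, then $\Gamma_t\cap Q$ lies in the interior of $S_{t'}$.*

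Every pair of positive prices thus occurs at exactly one state and time. The next two theorems say which policies arise.

**Theorem 2.** *Fix $B$ and $R$. A graph is the switching graph of a far instance if and only if it is obtained from a 3-connected planar graph by deleting the three vertices of a triangular face. In particular, every 3-connected planar graph is a switching graph.*

**Theorem 3.** *Fix $B$, $R$ and $t>0$. A word is the control sequence at time $t$ of a far instance if and only if it is noncrossing.*

For instance, $1,2,1,3,1,\dots,N,1$ occurs, so one control can be used on $N$ disjoint intervals at the same time. In both theorems, all the controls can be taken arbitrarily close to any given control with $B>R\cdot CE$. Assuming that the activities are similar therefore does not improve the bounds.

### 5.3. Comparison with a Constant Cost of Delay

For $e\ge0$, let $\zeta_e$ be the optimal policy of Wang (2026) for the free lower boundary problem with costs $c_i+e$.

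**Proposition 3.** *For every $\varepsilon>0$ there are two controls, a state $x$ and a deadline $t$ such that $V(x,t)>(1-\varepsilon)R$, while every $\zeta_e$ earns less than $\varepsilon R$ under that deadline.*

## 6. Extension: Near Lower Boundary Case

**Theorem 4.** *(i) In every near instance, $\Phi$ is not one-to-one on $\Omega$.*

*Moreover, arbitrarily close to any control with $B<R\cdot CE$ there are:*

*(ii) three controls for which one region is disconnected;*

*(iii) two controls that are used in the order $1,2,1,2$ at four increasing states at the same time.*

The reason is that the two ends of $\Gamma_t$ move toward each other as $t$ grows. With a far boundary they never meet. With a near boundary they pass each other, and the gradient map folds.

## 7. Discussion

The extra complexity comes from the time limit being independent of spending. Suppose instead that the firm has a hard cash budget and the lower boundary is far. Measure time by cumulative spending. Control $i$ then has drift $\nu_i/c_i$, variance $s_i^2/c_i$ and cost rate $1$. This preserves $a_i$ and $h_i$ and gives $b_i=h_i$, so
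$$g_i=(1+e)\Big(h_i-a_i\frac p{1+e}\Big).$$
By Theorem 1 the switching graph is a path, and its vertices are the controls on the type-I and type-III frontiers of Wang (2026). Two measures suffice for a cash budget, whereas a calendar deadline needs three.

## 8. Conclusion

We have characterized the switching graphs and control sequences that a deadline can produce when the lower boundary is far or free, and shown that this condition is sharp. We have not characterized them in the near case, nor in the model where voluntary abandonment is forbidden.

---

# The Electronic Companion

## Appendix A. Proof of Results for the Far or Free Lower Boundary Case

The letter $K$ denotes constants that may change from line to line. The standard estimates (F1)–(F4) are stated in §C.1.

### A.1. Proof of Theorem 1

#### Step I: Basic properties

The following lemma holds for both far and near boundaries. It is proved in §C.2.

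**Lemma 1.**

*(a) $V$ is $C^1$ on $[0,B]\times(0,\infty)$, is nondecreasing in $x$ and $t$, and solves (1) classically in $\Omega$.*

*(b) In $\Omega$, the functions $p$ and $e$ are positive, belong to $W^{2,1}_{2,\mathrm{loc}}$, and solve the same equation*
$$u_t=Du_{xx}+\nu u_x.\tag{2}$$
*Here $(D,\nu)=(D_i,\nu_i)$ for a measurably chosen control $i$ of least index.*

*(c) As $t\downarrow0$, we have $V(x,t)\to0$ for $x<B$, $\ell(t)\to B$, and $p(B,t)\to\infty$. As $t\to\infty$, we have $\max_xe(x,t)\to0$, and $V(\cdot,t)$ converges in $C^1[0,B]$.*

*(d) If the parameters of the controls converge to positive limits, not necessarily distinct, then $V$ and $\Phi$ converge to those of the limit, uniformly on compact subsets of $[0,B]\times(0,\infty)$.*

Since $V(0,t)=0$ and $V(B,t)=R$, part (a) has these consequences:

- $e=0$ outside $\Omega$.
- If $\ell(t)>0$, then $\Phi(\cdot,t)=0$ on $[0,\ell(t)]$.
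- $p(0,t)$ is nondecreasing in $t$, and $p(B,t)$ is nonincreasing.

Put $p_*=R/B$ and $Z=(p_*,0)$. The far condition says that $p_*\nu_i\le c_i$, or equivalently $p_*a_i\le h_i$, for all $i$. We claim that
$$p(\ell(t),t)<p_*<p(B,t).\tag{3}$$
By (1), $f=p-p_*$ satisfies
$$f_x+a_if=h_i-a_ip_*+b_ie>0$$
in $\Omega$, where $i$ is the control in use. So if $f\ge0$ at a point of $[\ell(t),B)$, then $f>0$ from there on, up to and including $B$. Also $\int_0^Bf\,dx=0$, and $f=-p_*$ on $[0,\ell(t)]$ when $\ell(t)>0$. This forces (3).

#### Step II: A three-point property

**Lemma 2.** *For $t>0$ and $x_1\le x_2\le x_3$ in $[0,B]$, the segments $[Z,\Phi(x_2,t)]$ and $[\Phi(x_1,t),\Phi(x_3,t)]$ intersect.*

*Proof.* Let $u=V-p_*x$. It vanishes at $x=0$ and $x=B$. It is nonpositive because $p_*X-\int c$ is a supermartingale.

Fix $|\xi|<B$ and $\eta\ne0$, and put $\tilde V(x,t)=V(x+\xi,t+\eta)$. For $x\in I=[0,B]\cap[-\xi,B-\xi]$ and $t>t_b=\max(0,-\eta)$, define
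$$\Delta(x,t)=u(x+\xi,t+\eta)-u(x,t)=\tilde V-V-p_*\xi.$$
Let subscripts $1,2,3$ denote values at ordered points $x_1\le x_2\le x_3$ of $I$. Set
$$M=\min\{\Delta_1,\ \Delta_3,\ \Delta_1-\Delta_2,\ \Delta_3-\Delta_2\},$$
and let $m(t)$ be the maximum of $M$ over ordered triples. We show that $m\le0$.

*Initial times.* Monotonicity in $x$ gives $\Delta_1-\Delta_2\le V_2-V_1$ and $\Delta_3-\Delta_2\le\tilde V_3-\tilde V_2$. Fix a small $r>0$ and let $t\downarrow t_b$.

- Suppose $\eta>0$. Then $\tilde V$ is uniformly Lipschitz in $x$. If $x_2\le B-r$, then $M\le V(B-r,t)\to0$. Otherwise $x_3-x_2\le r$, and $M\le Kr$.
- Suppose $\eta<0\le\xi$. Then $V$ is uniformly Lipschitz in $x$. If $x_1+\xi\le B-r$, then $M\le\Delta_1\le V(B-r,t+\eta)\to0$. Otherwise $x_2-x_1\le r$, and $M\le Kr$.
- Suppose $\eta<0$ and $\xi<0$. Then $M\le\tilde V_3\le V(B+\xi,t+\eta)\to0$.

Hence $\limsup_{t\downarrow t_b}m(t)\le0$.

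*Local extrema.* At a local extremum of $\Delta(\cdot,t)$ inside $I$, we have $\tilde V_x=V_x$. If this number is zero, both $(x,t)$ and $(x+\xi,t+\eta)$ lie outside $\Omega$, and $\partial_t\Delta=0$. Otherwise both lie in $\Omega$. Then (1) gives $\partial_t\Delta\le0$ at a maximum and $\partial_t\Delta\ge0$ at a minimum.

At an endpoint of $I$, either $\Delta=u(x+\xi,t+\eta)\le0$ for all $t$, or $\Delta=-u(x,t)$ for all $t$. Thus $\partial_t\Delta\le0$ at any endpoint where $\Delta>0$.

*Later times.* Suppose $m(t_2)>0$. For small $\gamma>0$, the function $m(t)-\gamma t$ attains a positive maximum over $(t_b,t_2]$ at some $t_0$.

Take a triple attaining $m(t_0)$. Replace $x_2$ by a minimizer of $\Delta(\cdot,t_0)$ on $[x_1,x_3]$, which must be interior. Then replace $x_1$ and $x_3$ by maximizers over the parts of $I$ to the left and right of $x_2$. These changes do not decrease $M$.

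Now $x_2$ is an interior local minimum, while $x_1$ and $x_3$ are positive local maxima relative to $I$. So each of the four terms of $M$ has a nonpositive time derivative, and $m(t_0-\sigma)\ge m(t_0)-o(\sigma)$ as $\sigma\downarrow0$. This contradicts $m(t_0-\sigma)\le m(t_0)-\gamma\sigma$. Therefore $m\le0$.

*Passing to derivatives.* Let $(\xi,\eta)\to0$ along a fixed direction. By continuity of $\Phi$, every linear functional $\lambda$ satisfies
$$\min\{\lambda(\Phi_1-Z),\ \lambda(\Phi_3-Z)\}\le\max\{0,\ \lambda(\Phi_2-Z)\}.$$
No line strictly separates the two segments, so they intersect. ∎

#### Step III: The arcs are convex and strictly nested

*Convexity.* In $\Omega$ let $\rho=(p-p_*)/e$, the cotangent of the polar angle of $\Phi$ about $Z$. By (3), $\rho\to-\infty$ as $x\downarrow\ell(t)$, and $\rho\to+\infty$ as $x\uparrow B$. By Lemma 2, $\rho(x_2,t)$ lies between $\rho(x_1,t)$ and $\rho(x_3,t)$. Hence $\rho$ is nondecreasing in $x$.

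By (F2), $p_x$ and $e_x$ are locally bounded. So $\rho\in W^{2,1}_{2,\mathrm{loc}}$, and (2) gives
$$\rho_t=D\rho_{xx}+(\nu+2De_x/e)\rho_x.$$
If $\rho_x$ vanished at a point, (F2) would make $\rho$ constant on that time slice, contrary to its limits. Thus the polar angle decreases strictly from $\pi$ to $0$ along $\Gamma_t$.

Take any point of a chord joining two points of $\Gamma_t\cap Q$. It lies on the ray from $Z$ through exactly one intermediate point $\Phi(x_2,t)$. By Lemma 2 it belongs to $[Z,\Phi(x_2,t)]$. The union of the segments $[Z,\Phi(x,t)]$ is therefore convex and equals $S_t$. Its boundary is $\Gamma_t$ together with a base segment on the axis.

*Nesting.* Let $t'<t$ and $(x,t)\in\Omega$, and suppose that $\Phi(x,t)\notin\operatorname{int}S_{t'}$. Choose $\lambda\ne0$ with $\lambda(\Phi(x,t))\ge\max_{S_{t'}}\lambda$.

Consider $\Phi$ on $[0,B]\times[t',t]$. At time $t'$ it takes values in $S_{t'}$. Outside $\Omega$ it takes values in the base of $S_{t'}$, by (3) and the monotonicity of $p(0,\cdot)$ and $p(B,\cdot)$. So $\lambda\circ\Phi$ attains its maximum at a point of $\Omega$ with time $t''>t'$. It solves (2), so by (F3) it is constant on that time slice. This is impossible, because $\Gamma_{t''}$ does not lie in a line.

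Since $\Gamma_{t'}\subset\partial S_{t'}$, it follows that $\Phi$ is one-to-one on $\Omega$.

*No three collinear points.* Suppose $\Gamma_{t_0}$ has three. Then it contains a segment in $Q$, on a line $\lambda(\cdot-Z)=1$. Let $\Phi(x_0,t_0)$ be an inner point of this segment.

For $(x,t)$ near $(x_0,t_0)$ with $t<t_0$, the ray from $Z$ through $\Phi(x,t)$ meets the segment at an interior point of $S_t$. Hence $\lambda(\Phi-Z)>1$ at these earlier points, while it equals $1$ at $(x_0,t_0)$. This contradicts (F3).

#### Step IV: The arcs fill the quadrant

The set $S=\bigcup_tS_t$ is convex. By Lemma 1(c) it contains $[0,\infty)\times\{0\}$.

We claim that $e-kp$ is unbounded above on $\Omega$ for every $k>0$. Otherwise, integrating along a line gives $V(x-kt,t)\le Kt$ for $x<B$, and so $V(B-kt,t)\le Kt$ for small $t$. But the noise over time $t$ has order $\sqrt t$. Any fixed control therefore gives $V(B-kt,t)\ge R/2-o(1)$ as $t\downarrow0$, a contradiction.

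Let $z=(p_0,e_0)\in Q$ and $k=\max(2e_0,e_0/p_0)$. By the claim, $S$ contains a point with $e>k(p+1)$. Scaling it toward the origin gives a point $(p',2e_0)\in S$ with $0\le p'<2p_0$. Then $z$ is the midpoint of this point and $(2p_0-p',0)$. Hence $Q\subset S$.

Applying this to the vertices of a triangle around $z$, we see that a fixed neighborhood of $z$ lies in $S_t$ for all small $t$.

Suppose $\Phi(x_n,t_n)\to z$ with $(x_n,t_n)\in\Omega$. Since $\Phi(x_n,t_n)\in\partial S_{t_n}$, the times $t_n$ stay away from $0$. They are bounded by Lemma 1(c). A limit point $(x,t)$ has $\Phi(x,t)=z$, and it lies in $\Omega$ because $e_0>0$.

Thus $\Phi(\Omega)$ is closed in $Q$. By invariance of domain, $\Phi$ is an open map. It is therefore a homeomorphism onto $Q$. ∎

### A.2. Proof of Theorem 2

**Perturbation.** Our constructions use the following device. Fix a control with index $g_0$, and distinct affine functions $f_1,\dots,f_N$ of $(p,e)$. For small $\varepsilon>0$, the functions
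$$g_i=g_0+\varepsilon f_i\tag{4}$$
are the indices of $N$ controls. Their cells are determined by the $f_i$ and do not depend on $\varepsilon$. A strict inequality between $B$ and $R\cdot CE$ for the fixed control persists.

By Theorem 1, the switching graph is the graph in which two nonempty cells are adjacent when they share a side. We also use Steinitz's theorem: the graphs of 3-polytopes are exactly the 3-connected planar graphs, and the faces of the graph are the facets of the polytope (Ziegler 1995).

*Necessity.* Let $\hat g_i(y)=-a_iy_1+b_iy_2+h_iy_3$, so that $g_i(p,e)=\hat g_i(p,e,1)$. The cone
$$\{(y_0,y)\in\mathbb R\times\mathbb R^3:\ y\ge0,\ \ y_0\le\hat g_i(y)\text{ for all }i\}\tag{5}$$
is pointed and four-dimensional, so it is the cone over a 3-polytope.

Its facets are the three walls $y_k=0$, $k=1,2,3$, and one facet for each efficient control. Two of the latter are adjacent exactly when their cells share a side. The ray $\{y=0,\ y_0\le0\}$ lies on the three walls and on no other facet.

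In the graph of the polar polytope, the walls therefore form a triangular face. Deleting them leaves the switching graph.

*Sufficiency.* Let $H$ be a 3-connected planar graph with a triangular face. By Steinitz's theorem and polarity, $H$ is the facet-adjacency graph of a 3-polytope. The triangle corresponds to a vertex lying on exactly three facets.

In the cone over this polytope, take the defining functionals of these three facets as coordinates $y_1,y_2,y_3$. Complete them by a coordinate $y_0$ that is negative on their common ray. Every other facet functional is positive on that ray. After scaling, it has the form $\hat f_i(y)-y_0$ with $\hat f_i$ linear.

The cone thus has the form (5). Using $f_i(p,e)=\hat f_i(p,e,1)$ in (4) gives a far instance with the required graph.

Finally, let $G$ be 3-connected and planar, or a triangle. Draw a new triangle inside a face of $G$, and join it to three vertices of that face by disjoint edges. The result is planar. It is also 3-connected: after two vertices are deleted, both parts remain connected and one joining edge survives. Deleting the new triangular face leaves $G$. ∎

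### A.3. Proof of Theorem 3

*Necessity.* Each line $g_i=g_j$ meets $\Gamma_t$ at most twice, so the control sequence is finite. Suppose four successive points of $\Gamma_t$ lie in $P_i,P_j,P_i,P_j$. They form a convex quadrilateral. Its diagonals meet at a point of $P_i\cap P_j$, which is empty.

*Sufficiency.* Theorem 1 has two elementary consequences.

- Every point of $\Gamma_t$ is an extreme point of $S_t$.
- A line that strictly separates two points of $\Gamma_t$ meets the subarc between them exactly once.

Fix one control with $B>R\cdot CE$, and let $\gamma(x)=\Phi(x,t)$ be its arc. Let $w_1\cdots w_m$ be noncrossing. We construct affine functions $f_i$ and points $\ell(t)=y_0<\dots<y_m=B$ with the following property. On $[y_{j-1},y_j]$, the only minimizer of $f_i(\gamma(x))$ is $w_j$, except that at each inner breakpoint exactly the two neighboring letters tie.

We use induction on $m$; the case $m=1$ is trivial. Some letter $k$ occurs only once. Indeed, if there are repetitions, take two equal letters at minimal distance and let $k$ follow the first. It cannot recur between them, by minimality. It cannot recur outside them, because the word is noncrossing.

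Delete $k$, merge its neighbors if they are equal, and realize the shorter word. Let $y$ be the place where $k$ must be inserted. This is an inner point of the merged interval, a breakpoint, or an endpoint. Let $i$ be a minimizer at $y$. Take a small relatively open interval $J\ni y$ whose closure contains no other breakpoint or endpoint.

Since $\gamma(y)$ is extreme, it lies outside the compact convex hull of $\gamma([\ell(t),B]\setminus J)$. Choose an affine function $\psi$ that is negative at $\gamma(y)$ and positive on that hull. Put $f_k=f_i+\psi$.

Outside $J$, the letter $k$ is not a minimizer. On each side of $y$ within $J$, the old minimum is a single function $f_j$. The difference $f_k-f_j$ is negative at $\gamma(y)$ and positive at the end of $J$, so it vanishes exactly once in between. This completes the induction.

Now use these functions in (4), and choose $x_j\in(y_{j-1},y_j)$. By Lemma 1(d), the following hold at time $t$ for small $\varepsilon$:

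- $(x_j,t)$ lies in $U_{w_j}$.
- Only $w_j$ and $w_{j+1}$ can have least index on $[x_j,x_{j+1}]$.
- Only $w_1$ has least index on $[0,x_1]$, and only $w_m$ on $[x_m,B]$.

The perturbed arc also satisfies Theorem 1, so there is exactly one switch in each $[x_j,x_{j+1}]$. The control sequence is $w_1\cdots w_m$. ∎

### A.4. Proof of Propositions 2 and 3

*Proof of Proposition 2.* By Theorem 1, $U_i$ is homeomorphic to $P_i$, and two adjacent regions share a single curve. A planar graph with at most $N$ vertices, $N\ge3$, has at most $3N-6$ edges. Triangulations attain this number, and they occur by §A.2.

The deletion in §A.3 removes one letter and shortens the word by at most two. So a noncrossing word on $N$ letters has length at most $2N-1$. The word $1,2,1,3,\dots,1,N,1$ attains this length. ∎

*Proof of Proposition 3.* By scaling take $R=1$. Let $x=B-1$ and $t=1$. For $0<\gamma\le0.1$ and $0<s\le1/2$, take
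$$(\nu_1,s_1,c_1)=(1-\gamma,\ s,\ \gamma),\qquad(\nu_2,s_2,c_2)=(1+\gamma,\ s,\ 10\gamma).$$
As $s\to0$, control 2 alone earns at least $1-10\gamma-o(1)$.

If $e<3$, then $(c_1+e)\nu_2<(c_2+e)\nu_1$, because $2e<9-11\gamma$. Control 1 has both the lower scaled cost and the higher cost-effectiveness. By Theorem 2 of Wang (2026), $\zeta_e$ uses only control 1. It meets the deadline with probability $o(1)$ as $s\to0$, uniformly in $e$.

If $e\ge3$, then $s^2+2\nu_i<c_i+e$ for both controls. So $((X-B+1)^+)^2-\int(c+e)$ is a supermartingale until the milestone is reached. The deadline-free value at $B-1$ is zero, and $\zeta_e$ abandons at once.

Choose $\gamma$ small, and then $s$ small. ∎

## Appendix B. Proof of Results for the Near Lower Boundary Case

Keep the notation $p_*=R/B$ and $Z=(p_*,0)$. By Lemma 1(c),
$$p(0,t)<p_*<p(B,t)\quad\text{for small }t.\tag{6}$$
Let the most cost-effective control have effective-drift $a$, and put $q=1/\max_iCE_i$. Without a deadline, this control earns
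$$qx+(R-qB)\frac{1-\exp(-ax)}{1-\exp(-aB)}.$$
This function is strictly concave because $R>qB$. It is at most $\lim_{t\to\infty}V(x,t)$, with equality at $0$ and $B$. By Lemma 1(c) again,
$$p(0,t)>p_*>p(B,t)\quad\text{for large }t.\tag{7}$$

*Proof of Theorem 4(i).* Choose $t'<t''$ with $0<p(0,t')<p_*<p(0,t'')$. For small $r>0$, consider the rectangle $T_0=[0,r]\times[t',t'']$. We have $p<p_*$ on its bottom and $p>p_*$ on its top. Also $e=0$ on its left side, and $e$ has a positive minimum on its right side.

By the Poincaré–Miranda theorem, $\Phi$ takes the value $(p_*,e_1)$ in $T_0$ for every small $e_1>0$. The same argument applies to a disjoint rectangle $T_B$ along $x=B$. Both preimages lie in $\Omega$, since $e_1>0$. ∎

*Proof of Theorem 4(ii).* Apply part (i) to the given control alone. Let $\Sigma$ be the union of the bottom, top and right sides of $T_0$. The compact set $\Phi(\Sigma)$ does not contain $Z$. Choose $\kappa>0$ so that it misses the triangle $\{e\ge0,\ e+|p-p_*|\le\kappa\}$.

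In (4) take
$$f_1=e,\qquad f_2=\kappa+(p-p_*),\qquad f_3=\kappa-(p-p_*).$$
Then $P_1=\{(p,e)\in Q:e+|p-p_*|<\kappa\}$. By Lemma 1(d), for small $\varepsilon$ the region $U_1$ meets both $T_0$ and $T_B$ but misses $\Sigma$. Since $\Sigma$ separates these two parts within the strip $0<x<B$, the region is disconnected. ∎

*Proof of Theorem 4(iii).* Consider the given control alone. We first show that $\Gamma_t$ never lies in a line. Such a line could not be horizontal, so it would have the form $p=p_0+ke$. Then $p=p_0$ at both ends of $\Gamma_t$.

- If $k=0$, then (1) gives $g_0(p_0,e)=0$, so $e$ is constant.
- If $k\neq0$, then (1) is an autonomous first-order equation for $p(\cdot,t)$. So $p$ is monotone, hence constant, and again $e$ is constant.

Both cases contradict the fact that $e$ is positive inside and zero at the ends.

We use the following theorem of Jones and Karlovitz (1970). Let $u_1,u_2,u_3$ be linearly independent continuous functions on a compact interval. If each of their linear combinations changes sign at most twice, then $\det(u_i(x_j))$ cannot take both signs over $x_1<x_2<x_3$.

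Suppose this hypothesis holds for $1,p(\cdot,t),e(\cdot,t)$ at every $t$. The nonzero determinants at time $t$ then have a common sign. By continuity, that sign does not depend on $t$. But for $(x,t)\in\Omega$, the determinant at $0<x<B$ equals
$$e(x,t)\,\big(p(0,t)-p(B,t)\big),$$
which has opposite signs in (6) and (7).

So for some $t$ and some affine $f$, the function $f(\Phi(\cdot,t))$ has strictly alternating signs at four points. We may take them in $(\ell(t),B)$, since $\Phi(\cdot,t)$ is continuous, and constant on $[0,\ell(t)]$. Use the two functions $0$ and $f$ in (4), and apply Lemma 1(d). ∎

## Appendix C. Supplementary Results

### C.1. Standard Estimates

Let $\mathcal Lu=u_t-Du_{xx}-\nu u_x$, where $D$ and $\nu$ are bounded and measurable and $D$ is bounded away from zero. Constants depend only on the coefficient bounds and the rectangles involved.

**(F1)** (Krylov 1987; Lieberman 1996, Chapter XIV.) Let $H(w,p,r)$ be a maximum of finitely many affine functions, each strictly increasing in $r$ and nonincreasing in $w$. On a rectangle, $w_t=H(w,w_x,w_{xx})$ with smooth compatible initial and boundary values has a solution of class $C^{2+\alpha,1+\alpha/2}$ up to the boundary. Locally, this norm is bounded in terms of $\sup|w|$ on a larger rectangle. The local bound also holds up to a lateral side on which $w$ is constant.

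**(F2)** If $u\in W_2^{2,1}$ and $\mathcal Lu=f$, then on a smaller rectangle the $W_2^{2,1}$ norm of $u$ and a Hölder norm of $u_x$ are at most $K(\sup|u|+\sup|f|)$. Suppose also that $f=0$ and $u_x\ge0$ on an open set. If $u_x$ vanishes at a point, it vanishes on the horizontal segment of that set through the point.

This is specific to one space variable. The first bound is the energy estimate obtained by multiplying by $\varphi^4u_{xx}$, with $\varphi$ a cutoff. The rest is the Hölder estimate and Harnack inequality of Aronson and Serrin (1967), applied to $z=u_x$, which solves $z_t=(Dz_x+\nu z+f)_x$.

**(F3)** (Strong maximum principle; Lieberman 1996, Chapter VII.) Let a continuous $u\in W^{2,1}_{2,\mathrm{loc}}$ solve $\mathcal Lu=0$ on an open set $O$. Suppose it attains its maximum or minimum over $O\cap\{t_1<t\le t_0\}$ at $(x_0,t_0)$. Then it is constant along every path from $(x_0,t_0)$ in that set on which $t$ does not increase.

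**(F4)** (Krylov–Safonov local maximum principle; Lieberman 1996, Chapter VII.) Let $u\ge0$ satisfy $\mathcal Lu\le0$ classically on $[0,B]\times[t-\theta,t]$, and vanish on the lateral sides. Then $\max_xu(x,t)\le K\iint u$.

We also use two results of Krylov (1980, Chapter 2). Nondegenerate stochastic equations with bounded measurable coefficients have weak solutions. Itô's formula holds for $W^{2,1}_\infty$ functions of nondegenerate Itô processes with bounded coefficients.

### C.2. Proof of Lemma 1

*Approximation.* Let $F(p,r)=\max_i(D_ir+\nu_ip-c_i)$ and $\beta(w)=(\min_ic_i)(1-w/\delta)^+$. Let $\chi$ be smooth and nondecreasing, zero near $0$ and one on $[1,\infty)$. By (F1) there is a solution $w=w^\delta$ of
$$w_t=F(w_x,w_{xx})+\beta(w),\qquad w(x,0)=w(0,t)=0,\qquad w(B,t)=R\chi(t/\delta).$$
Zero solves the differential equation, and positive constants are supersolutions. So $0\le w(x,t)\le w(B,t)$. Comparison with translates then shows that $w$ is nondecreasing in $x$ and $t$. Moreover,
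$$w(x,t)-\delta\le V(x,t)\le w(x,t+\delta).\tag{8}$$
For the upper bound, apply Itô's formula to $w(X(u),t+\delta-u)$ under any policy and use $\beta\ge0$. For the lower bound, use a control attaining the maximum in $F(w_x,w_{xx})$, and stop when $w\le\delta$ or $X=B$. Until then $\beta=0$.

*Uniform bounds.* Fix $\theta>0$ and take $0<\delta,\eta<\theta$. Let $d(x,t)=w(x,t)-w(x,t-\eta)\ge0$. Since $\beta$ is nonincreasing, $\mathcal Ld\le0$, with the coefficients of a maximizing control for $w$. Also $d$ vanishes on the lateral sides for $t\ge2\theta$. By (F4), for $t\ge3\theta$,
$$d(x,t)\le K\eta\int_0^B\big[w(y,t)-w(y,t-2\theta)\big]\,dy\le K'\eta.\tag{9}$$
By (8), $w\to V$ uniformly for $t\ge3\theta$ as $\delta\to0$.

Next, $|\mathcal Lw|\le\max_ic_i$. Apply (F2) after odd reflection of $w$ across $x=0$, and of $w-R$ across $x=B$. It bounds a Hölder norm of $w_x$ on $[0,B]\times[3\theta,\infty)$, uniformly in $\delta$. Hence $V_x$ exists and satisfies the same bound.

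Near a point where $V>0$, including points with $x=B$, we have $\beta(w)=0$ for small $\delta$. By (F1), $V$ solves (1) classically there, and $V_t$ is continuous.

*Continuity of $V_t$.* Let $\bar a=\max_ia_i$. In $\Omega$, (1) gives $p_x+\bar ap\ge\min_ih_i$. Hence $p\exp(\bar ax)$ is nondecreasing in $x$, and
$$p\ge2\kappa(x-\ell(t)),\qquad V\ge\kappa(x-\ell(t))^2,\qquad\kappa=\tfrac12\exp(-\bar aB)\min_ih_i.\tag{10}$$
For $t_0\ge4\theta$, define on $[\ell(t_0),B]\times[t_0-\theta,t_0]$ the barrier
$$\psi=L\big[1-\exp\big(-2\bar a(x-\ell(t_0))\big)\big]+(t_0-t)/\theta.$$
For a large constant $L$, we have $\mathcal L\psi\ge0$. On the left side of this rectangle $d\le w\le\delta$, by (8). On the right side $d=0$, and on the bottom $d\le K'\eta$.

The maximum principle gives $d\le\delta+K'\eta\psi$. Letting $\delta\to0$ and then $\eta\to0$ yields $V_t(x,t_0)\le K(x-\ell(t_0))$. By (10),
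$$0\le V_t\le K\sqrt V\quad\text{where }V>0\text{ and }t\ge4\theta.\tag{11}$$
So $\sqrt V$ is locally Lipschitz in $t$. Consequently $V_t$ exists, vanishes and is continuous at the zeros of $V$. This proves (a).

*Part (b).* In $\Omega$, difference quotients of $V$ in $x$ or $t$ are locally bounded. Each solves $\mathcal Lu=0$ with measurable coefficients in the convex hull of the $(D_i,\nu_i)$. By (F2), $p,e\in W^{2,1}_{2,\mathrm{loc}}$ and $V_{xx}\in H^1_{\mathrm{loc}}$.

Thus $V_t-D_iV_{xx}-\nu_iV_x+c_i$ lies in $H^1_{\mathrm{loc}}$, and its gradient vanishes almost everywhere on its zero set. This gives (2) for both $p$ and $e$.

We have $p>0$ by (10). If $e(x_0,t_0)=0$ at a point of $\Omega$, then (F3) makes $V(x_0,t)$ a positive constant for $0<t\le t_0$. But $V(x_0,t)\to0$ as $t\downarrow0$, since the drifts and volatilities are bounded. So $e>0$.

*Part (c).* The limit $V(x,t)\to0$ and (10) give $\ell(t)\to B$ as $t\downarrow0$. Since $p\exp(\bar ax)$ is nondecreasing,
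$$p(B,t)\ge\exp(-\bar aB)\,\frac R{B-\ell(t)}\to\infty.$$
As $t\to\infty$, $V$ converges monotonically. The first inequality in (9) then gives $\max_xe\to0$. The uniform Hölder bound on $V_x$ gives convergence in $C^1$.

*Part (d).* All constants above are uniform over compact sets of positive parameters, and distinctness of the controls was not used.

For fixed $\delta$, the derivatives of $w^\delta$ are bounded on bounded time intervals. By comparison, $w^\delta$ depends continuously on the parameters there. By (8) and (9), so does $V$.

The Hölder bound gives convergence of $p$. Estimate (F1) gives convergence of $e$ on compact subsets of $\{V>0\}$, and (11) controls $e$ elsewhere. ∎

### C.3. Proof of Proposition 1

The first assertions are Lemma 1(a). By (1), $V\in W_\infty^{2,1}$ on compact subsets of $[0,B]\times(0,\infty)$. Define
$$G_i=D_i\big(g_i(\Phi)-\min_jg_j(\Phi)\big)\mathbf 1_\Omega.$$
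The quantity $V_t-D_iV_{xx}-\nu_iV_x+c_i$ equals $G_i$ in $\Omega$, and equals $c_i$ almost everywhere outside $\Omega$.

Apply Itô's formula to $V(X(u),t+\delta-u)$ and let $\delta\downarrow0$. By Fatou's lemma, every policy earns at most
$$V(x,t)-\mathbb E\int_0^\tau G_{A(u)}\big(X(u),t-u\big)\,du.$$
Since $G_j>0$ on $U_i$ for $j\neq i$, an optimal policy must use $i$ at almost all times spent in $U_i$.

Conversely, use a control of least index until leaving $\Omega$. Then $V(X(u),t-u)-\int_0^uc$ is a martingale up to time $\tau\wedge(t-\delta)$. As $\delta\downarrow0$, the upper limit of its first term at that time is at most $R\,\mathbf 1\{X(\tau)=B\}$, by Lemma 1(c). This policy therefore earns at least $V(x,t)$. ∎
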